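# Learning invariant distributions from short trajectories: sharp error bounds without mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic differential equations (SDEs) learned from short trajectories are widely used to compute invariant distributions, energy landscapes and transition rates. Existing error bounds for this step depend on the mixing time, which is exponential in $1/\varepsilon$ for a metastable system at noise level $\varepsilon$. In this paper, we show that the true amplification of errors is always polynomial. For uniformly elliptic SDEs with Lipschitz drift on the $D$-dimensional torus, reversible or not, a drift error $\delta$ changes the logarithm of the invariant density, and of every transition rate, by at most $C\varepsilon^{-(D+1)/2}\delta$. This is sharp up to the constant. Errors in the diffusion are amplified by at most $C\varepsilon^{-D/2}$. We also bound the error of the governing functions by that of the transition density, for data with large and variable time steps. Consequently, for any $\eta>0$, $\varepsilon^{-D-\eta}$ pairs of snapshots suffice when the unknown terms are smooth enough, and the exponent $D$ is optimal in the worst case. If the recurrent dynamics consists of hyperbolic equilibria and cycles, $\varepsilon^{-2-\eta}$ pairs suffice in every dimension.

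## 1. Introduction

Randomly perturbed dynamical systems in chemistry, biology and climate science often have several long-lived states. Their long-time behavior is summarized by the invariant distribution, the associated energy landscape, and the transition rates between states. These quantities are hard to observe, because at noise level $\varepsilon$ a transition takes a time of order $e^{c/\varepsilon}$. A common remedy is to record many short trajectories, fit an SDE, and compute the long-time quantities from the fitted equation [1–3].

The DynGMA method of Zhu and Li [1] follows this route with data of low time resolution. Its authors leave two questions open: how far the learned governing functions are from the true ones, and whether the computed invariant distribution converges. They point out that an error bound for the transition density does not by itself answer either question.

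Error bounds for the invariant statistics of learned SDEs were obtained by Zhang, Harlim and Li [4] and by Gu et al. [5]. Related perturbation estimates appear in [6–8]. These results rest on geometric ergodicity, contraction, or a functional inequality for the invariant distribution. For a system with two wells, the corresponding constants are of order $e^{c/\varepsilon}$, so the resulting guarantees are no better than waiting for transitions to occur. The theory of Freidlin and Wentzell [9] describes the limit $\varepsilon\to0$ for a fixed system with finitely many recurrent classes, but gives no estimate that is uniform over a class of learned drifts.

Mixing can be avoided in two other settings. O'Cinneide [10] showed that a small relative error $\delta$ in the transition probabilities of an $n$-state Markov chain produces a relative error $O(n\delta)$ in its stationary probabilities; see [11] for sharper bounds. This needs a finite state space and relative accuracy even for exponentially rare transitions. Dinner et al. [12] proved that stratified sampling has polynomial variance at low temperature, when the target density is known up to normalization.

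**Table 1.** Scope of the available estimates.

| Approach | Continuous states | No formula for the density needed | Free of the global mixing time | Pointwise relative error |
|---|:-:|:-:|:-:|:-:|
| Mixing-based bounds [4–8] | ✓ | ✓ | | |
| Finite chains [10, 11] | | ✓ | ✓ | ✓ |
| Stratified sampling [12] | ✓ | | ✓ | |
| This paper | ✓ | ✓ | ✓ | ✓ |

In this paper, we determine the worst-case sensitivity of the invariant distribution to the drift, with no assumption on the deterministic dynamics. It is of order $\varepsilon^{-(D+1)/2}$, however high the barriers are. The same upper bound holds for transition rates, and it improves when the recurrent set has low dimension. We then pass from transition densities to governing functions. Together, these results answer both questions of [1] for periodic systems observed with variable time steps, and show that polynomially many short trajectories determine exponentially small probabilities and rates to high relative accuracy.

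Section 2 describes the setting and Section 3 states the estimates. Section 4 gives examples, including those that prove sharpness, and Section 5 concludes. All proofs are in Appendix A.

## 2. Learning SDEs and their invariant distributions from data

Let $D\ge2$ and $0<\varepsilon\le1$. On the torus $\mathbb T^D=\mathbb R^D/\mathbb Z^D$, consider

$$
dy(t)=f(y(t))\,dt+\sqrt{2\varepsilon}\,\sigma(y(t))\,d\omega(t),\qquad a=\sigma\sigma^\top, \tag{1}
$$

where $\omega$ is a standard Brownian motion. The generator is $L=f\cdot\nabla+\varepsilon a:\nabla^2$. We write $(f,a)\in\mathcal C_K$ if $f,\nabla f,a,\nabla a,\nabla^2a$ are bounded by $K$ and $a\ge K^{-1}I$. Derivatives are understood weakly, so $f$ is only Lipschitz.

Equation (1) has a unique invariant distribution $\mu$, with a positive density $\rho$. Its generalized potential is $V=-\varepsilon\log\rho$. For disjoint nonempty closed smooth domains $S_0,S_1$, let $q(x)$ be the probability of reaching $S_1$ before $S_0$ from $x$. The long-run number of transitions from $S_0$ to $S_1$ per unit time is [13]

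$$
k=\varepsilon\int a\nabla q\cdot\nabla q\,d\mu .
$$

Quantities belonging to a learned model $(\tilde f,\tilde a)$ carry a tilde. We compare the two errors

$$
\mathcal E=\varepsilon^{-1/2}\|\tilde f-f\|_\infty+\|\tilde a-a\|_\infty+\varepsilon^{1/2}\|\nabla(\tilde a-a)\|_\infty,
$$

$$
\mathcal D=\Big\|\log\frac{\tilde\rho}{\rho}\Big\|_\infty+\sup_{S_0,S_1}\Big|\log\frac{\tilde k}{k}\Big| .
$$

The first measures the governing functions in units of the noise length $\sqrt\varepsilon$. The second controls the relative error of every stationary probability and every rate. In particular, $\|\tilde V-V\|_\infty\le\varepsilon\mathcal D$.

The data are $N$ independent triples $(x,t,y)$. The initial point $x$ is uniform on $\mathbb T^D$, the time step $t$ is independent and uniform on $[t_0,t_1]$, and $y$ is the solution of (1) at time $t$ started from $x$. The numbers $0\le t_0<t_1$ are arbitrary, so the time resolution may be low. We denote the law of one triple by $\mathsf P$, and the total variation distance by $\mathrm{TV}$.

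For the statistical results, we allow a known Lipschitz term $f_0$ in the drift and assume that the unknown terms are smooth:

$$
\mathcal C_{K,s}(f_0)=\{(f,a)\in\mathcal C_K:\ \|f-f_0\|_{C^s}\le K,\ \|a\|_{C^s}\le K\}.
$$

Fully unknown dynamics corresponds to $f_0=0$. We fix an integer $s\ge2(D+1)^2$ and put $\kappa=(D+1)^2/s$, which tends to zero as the smoothness grows.

## 3. Error estimates

### 3.1. From governing functions to invariant distributions

**Theorem 3.1.** *There is $C=C(D,K)$ such that any two models in $\mathcal C_K$ satisfy*

$$
\mathcal D\le C\varepsilon^{-D/2}\,\mathcal E\qquad\text{for all }0<\varepsilon\le1 .
$$

*In particular, if $\tilde a=a$, then $\mathcal D\le C\varepsilon^{-(D+1)/2}\|\tilde f-f\|_\infty$.*

The main step is the inequality

$$
\int|\nabla u|\,d\mu\le C\varepsilon^{-(D+1)/2}\int|Lu|\,d\mu . \tag{2}
$$

The analogous inequality for $u-\int u\,d\mu$ has an exponentially large constant in a metastable system. The gradient behaves better because $u$ makes its large changes where $\rho$ is small.

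To prove (2), we write $\rho$ as a mixture of about $\varepsilon^{-D/2}$ components, each of which obeys the functional inequalities of a Gaussian of width $\sqrt\varepsilon$. Under each component, $u$ concentrates near one value. Stationarity bounds the energy of $u$ in every interval of values. The problem then reduces to counting the connected components of a growing union of balls.

### 3.2. Systems with low-dimensional recurrence

Let $\phi$ be the time-one map of $\dot x=f(x)$. A *$\delta$-pseudo-orbit* is a finite sequence with $|y_{j+1}-\phi(y_j)|\le\delta$. For $2\le d\le D$, we say that $f$ has *recurrence dimension at most $d$*, with constant $M$, if there is a nonempty set $\Omega$ such that, for all $0<\delta\le1/2$:

1. $\Omega$ is covered by $M\delta^{-d}$ balls of radius $\delta$;
2. every $\delta$-pseudo-orbit has at most $M\log(1/\delta)$ terms at distance more than $M\delta$ from $\Omega$.

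Every drift satisfies this with $d=D$ and $\Omega=\mathbb T^D$.

**Theorem 3.2.** *Let two models belong to $\mathcal C_K$, with $\mathcal E\le1$. If $f$ has recurrence dimension at most $d$, with constant $M$, then*

$$
\mathcal D\le C(D,K,M)\,\varepsilon^{-d/2}\log^{D+1}(2/\varepsilon)\,\mathcal E .
$$

No dynamical assumption is made on the learned drift.

### 3.3. From transition densities to governing functions

In this subsection, $\varepsilon$ is sufficiently small. The threshold and the constants depend only on $D,K,s,t_0,t_1$, and on $M$ where it appears.

**Theorem 3.3.** *Any two models in $\mathcal C_{K,s}(f_0)$ satisfy $\mathrm{TV}(\mathsf P,\tilde{\mathsf P})\le C\mathcal E$. Conversely, if $\mathrm{TV}(\mathsf P,\tilde{\mathsf P})\le\delta$ with $\varepsilon^D\le\delta\le\varepsilon^\kappa$, then*

$$
\mathcal E\le C\varepsilon^{-\kappa}\delta\qquad\text{and}\qquad\mathcal D\le C\varepsilon^{-D/2-\kappa}\delta .
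$$

**Remark 3.1.** The theorem applies to any likelihood-based method whose output lies in the class. Suppose training uses an approximate transition density, such as the Gaussian mixture of [1], and let $\mathsf Q$ be the resulting law of $(x,t,y)$ at the learned parameters. The excess population loss is $\mathrm{KL}(\mathsf P\|\mathsf Q)$. By Pinsker's inequality, we may take

$$
\delta=\mathrm{TV}(\mathsf Q,\tilde{\mathsf P})+\sqrt{\mathrm{KL}(\mathsf P\|\mathsf Q)/2}+\varepsilon^D,
$$

provided this is at most $\varepsilon^\kappa$. The first term is the error of the density approximation, and the second is the error of the fit.

**Theorem 3.4.** *There is an estimator with the following property. If $(f,a)\in\mathcal C_{K,s}(f_0)$, $f$ has recurrence dimension at most $d$, and*

$$
N\ge\varepsilon^{-d-4\kappa},
$$

*then $\mathcal D\le C\varepsilon^{\kappa/4}$ with probability at least $1-\exp(-\varepsilon^{-\kappa})$. The estimator does not depend on $d$. In particular, $N\ge\varepsilon^{-D-4\kappa}$ always suffices.*

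## 4. Examples

### 4.1. Multistable systems in high dimension

**Proposition 4.1.** *Suppose $f\in C^2$ and the chain recurrent set of $\phi$ consists of finitely many hyperbolic equilibria and hyperbolic periodic orbits of the flow. Then $f$ has recurrence dimension at most $2$.*

For such systems, $\varepsilon^{-2-4\kappa}$ observations suffice in every dimension. The power $\varepsilon^{-1}$ in Theorem 3.2 cannot be improved here. Indeed, for $f=-\nabla U$, changing $a$ from $I$ to $(1+\delta)I$ changes the density from a multiple of $e^{-U/\varepsilon}$ to a multiple of $e^{-U/((1+\delta)\varepsilon)}$.

### 4.2. Sharpness of the drift estimate

The worst systems confine the motion to a channel of width about $\sqrt\varepsilon$ and length about $\varepsilon^{-(D-1)/2}$. A tiny force along the channel then accumulates.

**Theorem 4.2.** *There are $c_0,C>0$, depending only on $D$, such that the following holds for all small $\varepsilon$. In each of the two cases below, there are models $(f,I),(\tilde f,I)\in\mathcal C_3$ with $\mathrm{TV}(\mu,\tilde\mu)\ge c_0$:*

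*(a) $\|\tilde f-f\|_\infty\le C\varepsilon^{(D+1)/2}$;*

*(b) $\tilde f-f$ is a constant vector of length at most $C\varepsilon^{(D+1)/2}\log^{D-1}(1/\varepsilon)$.*

Part (a) matches Theorem 3.1 up to a constant. Its channel follows a space-filling curve, in the spirit of Whitney's example [14]. In part (b), the channel winds around the torus. Together with Theorem 3.3, part (b) shows that a transition density error of order $\varepsilon^{D/2}\log^{D-1}(1/\varepsilon)$ can already be too large.

### 4.3. Sharpness of the sample size

**Corollary 4.3.** *For all small $\varepsilon$ there is a known term $f_0$ such that, if*

$$
N\le c(D,t_1)\,\varepsilon^{-D}\log^{2-2D}(1/\varepsilon),
$$

*no estimator $\hat\mu$ achieves $\mathrm{TV}(\hat\mu,\mu)<c_0/2$ with probability at least $2/3$ for every model in $\mathcal C_{3,s}(f_0)$. This remains true if the trajectories are observed continuously and their initial points are chosen adaptively.*

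## 5. Summary

We have shown that invariant distributions and transition rates of elliptic SDEs are polynomially well conditioned, even when the mixing time is exponential. The worst-case amplification of drift errors is of order $\varepsilon^{-(D+1)/2}$. The exponent of the worst-case sample size lies between $D$ and $D+4\kappa$, and it falls to at most $2+4\kappa$ for the systems of Section 4.1.

Several questions remain. We work on the torus, and our constants depend on $D$. The lower bounds use drifts that depend on $\varepsilon$ and are uniformly Lipschitz, so the optimal exponent for uniformly smooth drifts may be smaller. Theorems 3.3 and 3.4 use variation in the time step, whereas Theorems 3.1 and 3.2 are independent of the sampling scheme. Finally, Theorem 3.4 bounds the amount of data and makes no claim about the cost of training.

## Appendix A. Proofs

In the upper bounds for $\mathcal D$ and $\mathrm{TV}$ in terms of $\mathcal E$, we may assume that the coefficients are smooth. Mollification preserves $\mathcal C_K$ and does not increase $\mathcal E$. At fixed $\varepsilon$, standard elliptic and parabolic estimates allow passage to the limit in $\rho$, $k$ and $\mathsf P$.

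### A.1. Estimates for the transition density

Except in Section A.5, we magnify space by $R=\varepsilon^{-1/2}$. The torus then has side $R$, and

$$
L=A:\nabla^2+b\cdot\nabla,\qquad b(x)=Rf(x/R),\quad A(x)=a(x/R).
$$

We keep the names $\rho,\mu,\phi$ for the rescaled objects. Note that

$$
\mathcal E=\|\tilde b-b\|_\infty+\|\tilde A-A\|_\infty+\|\nabla(\tilde A-A)\|_\infty .
$$

Write $L=\Delta_g+Z$ with $g=A^{-1}$. The Christoffel symbols are $O(R^{-1})$, their derivatives are $O(R^{-2})$, and $|b|\le KR$, $|\nabla b|\le K$. Hence the Ricci tensor and the covariant derivative of $Z$ are bounded independently of $R$. The Bakry–Émery curvature of $L$ is therefore bounded below.

We use four known consequences of this bound, none of which requires reversibility [15, Section 2.3]; see also [16]. For $P_t=e^{tL}$, $0<t\le1$, Lipschitz $\psi$ and bounded $F>0$,

$$
P_t\psi^2-(P_t\psi)^2\le CP_t|\nabla\psi|^2,\qquad (P_tF(x'))^2\le e^{C|x-x'|^2/t}P_tF^2(x), \tag{3}
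$$

$$
P_t(\psi^2\log\psi^2)-P_t\psi^2\log P_t\psi^2\le CP_t|\nabla\psi|^2,\qquad |\nabla\log P_tF|^2\le\frac Ct\log\frac{\|F\|_\infty}{P_tF}. \tag{4}
$$

These are the Poincaré, Harnack and logarithmic Sobolev inequalities, and the gradient bound given by the reverse logarithmic Sobolev inequality.

**Lemma A.1.** *Let $p_x(y)$ be the transition density at time one. For every $x$ and every Lipschitz $\psi$,*

$$
\int\psi^2\big(|\nabla\log p_x|^2+|y-\phi(x)|^2\big)p_x\,dy\le C\int(\psi^2+|\nabla\psi|^2)\,p_x\,dy. \tag{5}
$$

*Moreover, $e^{-CR^2}\le\rho\le C$ and $|\nabla\rho|\le CR\rho$.*

*Proof.* The Lebesgue adjoint is $L^*=\hat L+\gamma$, where $|\gamma|\le C$ and

$$
\hat L=A:\nabla^2+(2\operatorname{div}A-b)\cdot\nabla .
$$

The semigroup $\hat P_t$ of $\hat L$ also satisfies (3) and (4). By the Feynman–Kac formula, $C^{-1}\hat P_t\le P_t^*\le C\hat P_t$ on nonnegative functions for $t\le1$. In particular, $P_t$ and $\hat P_t$ are bounded on $L^1(dx)$.

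Average the Harnack inequality over $x$ in a ball of radius $1/2$ about $x'$. This shows that $P_t$ and $P_t^*$ are bounded from $L^2$ to $L^\infty$ for $1/4\le t\le1$. By duality and composition, the transition density is at most a constant $C_0$ for $1/2\le t\le1$. Hence also $\rho\le C_0$.

Let $0<v_t\le C_0$ solve $\partial_tv=L^*v$ on $[1/2,1]$. Write $\gamma=\gamma_1-\gamma_2$ with $1\le\gamma_i\le C$. Duhamel's formula gives

$$
v_1=\hat P_{1/2}v_{1/2}+\int_0^{1/2}\big[\hat P_r(\gamma_1v_{1-r})-\hat P_r(\gamma_2v_{1-r})\big]dr .
$$

Each of the three semigroup terms lies between $v_1/C$ and $Cv_1$. Applying the gradient bound in (4) to each, and integrating $r^{-1/2}$, we obtain

$$
|\nabla\log v_1|^2\le C\big(1+\log(C_0/v_1)\big). \tag{6}
$$

For $v=\rho$, this says that $\sqrt{1+\log(C_0/\rho)}$ is $C$-Lipschitz. Since $\max\rho\ge R^{-D}$, the remaining claims about $\rho$ follow.

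By Gronwall's inequality, the distance at time one between the diffusion and $\phi(x)$ is at most $C$ times the supremum of a martingale with bounded quadratic variation. Thus $\int e^{c|y-\phi(x)|^2}p_x\le C$. By Cauchy–Schwarz, $\int\sqrt{p_x}\le C$. Now (6) gives $\int e^{c|\nabla\log p_x|^2}p_x\le C$ for small $c$. Finally, (5) follows from the logarithmic Sobolev inequality and the entropy inequality

$$
\int\psi^2G\,p_x\le\operatorname{Ent}_{p_x}(\psi^2)+\Big(\int\psi^2p_x\Big)\log\int e^Gp_x .\qquad\square
$$

### A.2. The gradient estimate

**Proposition A.2.** *Every smooth $u$ satisfies*

$$
\int(\rho+|\nabla\rho|)|\nabla u|\le CR^D\int|Lu|\,\rho .
$$

The truncation in Step 1 follows Boccardo and Gallouët [17]. Integrating the number of components of sublevel sets, as in Step 5, is an idea going back to Kronrod; see [18] and, for a packing argument like that of Section A.4, [19].

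*Proof.* Normalize so that $\int|Lu|\rho=1$ and zero is a Lebesgue median of $u$.

*Step 1: energy in an interval of values.* The function

$$
L\Psi(u)=\Psi'(u)Lu+\Psi''(u)A\nabla u\cdot\nabla u
$$

has $\mu$-integral zero. Taking $\Psi''=G\ge0$ and $\Psi'(-\infty)=0$ gives

$$
\int G(u)\,A\nabla u\cdot\nabla u\,\rho\le\int_{\mathbb R}G. \tag{7}
$$

This extends to all Borel $G\ge0$. Since $P_t$ contracts $L^1(\mu)$, it follows that

$$
\int|P_1\Psi(u)-\Psi(u)|\,\rho\le\int|L\Psi(u)|\,\rho\le\|\Psi'\|_\infty+\int_{\mathbb R}|\Psi''|. \tag{8}
$$

By (7) and Lemma A.1, the truncation of $u$ at $\pm t$ has Lebesgue Dirichlet energy at most $e^{CR^2}t$. The Sobolev–Poincaré inequality with exponent $2+2/D$ gives

$$
|\{|u|\ge t\}|\le e^{CR^2}t^{-1-1/D}.
$$

Cauchy–Schwarz, (7) and Lemma A.1 then give

$$
\int_{t\le|u|<2t}(\rho+|\nabla\rho|)|\nabla u|\le e^{CR^2}t^{-1/(2D)} .
$$

Take $\lambda_*=C'R^2$ with $C'$ large. Summing over dyadic $t$ shows that $\{|u|\ge e^{\lambda_*}\}$ contributes at most $1$. It remains to treat the truncation $\bar u$ of $u$ at $\pm e^{\lambda_*}$, which also satisfies (7).

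*Step 2: a mixture decomposition.* Partition $[0,R)^D$ into equal cubes $Q_i$ with side in $[1/2,1]$ and centers $x_i$. Put

$$
w_i=\mu(Q_i),\qquad v_i=\log(1/w_i),\qquad p_i=\frac1{w_i}\int_{Q_i}p_x\,\mu(dx).
$$

Stationarity gives $\rho=\sum_iw_ip_i$. For $x\in Q_i$ and any Borel set $S$, the Harnack and Jensen inequalities give

$$
\int_Sp_x\ge e^{-C(1+|x_i-x_j|^2)}\Big(\int_Sp_j\Big)^2. \tag{9}
$$

Distances between centers are Euclidean here and below.

Let $m_i$ be a median of $\bar u$ under $p_i$. By (9) with $j=i$, the sets $\{\bar u\le m_i\}$ and $\{\bar u\ge m_i\}$ have $p_x$-mass at least $c$ for every $x\in Q_i$. A function vanishing on a set of mass $c$ has variance at least $c$ times its second moment. Apply the Poincaré inequality separately above and below $m_i$, and average over $x\in Q_i$. This gives

$$
\int H(\bar u)^2p_i\le C\int H'(\bar u)^2|\nabla\bar u|^2p_i \tag{10}
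$$

for every Lipschitz $H$ with $H(m_i)=0$.

Take $H(r)=\min(|r-m_i|,t)$ with $t=|m_i-m_j|$. The right side of (10) is at most $Ct/w_i$, by (7) and $w_ip_i\le\rho$. The set $\{|\bar u-m_i|\ge t\}$ has $p_j$-mass at least $1/2$, so (9) bounds the left side from below. We obtain

$$
|m_i-m_j|\le\exp\big(v_i+C_1+C_1|x_i-x_j|^2\big)\qquad\text{for all }i,j. \tag{11}
$$

*Step 3: reduction to two integrals.* Let $\mathcal I$ be a nonempty set of $n$ indices. For the present proposition it will contain all indices; a smaller set is used in Section A.4. Define

$$
\Phi_i(t)=|t-m_i|+1/w_i,\qquad\Phi=\min_{i\in\mathcal I}\Phi_i,\qquad F=\Phi(\bar u),
$$

$$
J_1=\int F\rho,\qquad J_2=\int\frac{|\nabla\bar u|^2}F\rho .
$$

Apply (5) to $\psi=\sqrt F$ and integrate over $\mu(dx)$. Since $|\nabla\rho|^2/\rho\le\int|\nabla p_x|^2/p_x\,\mu(dx)$, we get

$$
\int F\frac{|\nabla\rho|^2}\rho+\iint|y-\phi(x)|^2F(y)p_x(y)\,dy\,\mu(dx)\le C(J_1+J_2). \tag{12}
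$$

Young's inequality now gives

$$
\int(\rho+|\nabla\rho|)|\nabla\bar u|\le C(J_1+J_2). \tag{13}
$$

Next, apply (10) to $H=\Phi_i^{1/2}-w_i^{-1/2}$. Here $\Phi_i\le2H^2+2/w_i$ and $H'^2=1/(4\Phi_i)$. Multiplying by $w_i$ and summing yields

$$
\sum_{i\in\mathcal I}\int_{Q_i}P_1F\,d\mu\le\sum_{i\in\mathcal I}w_i\int\Phi_i(\bar u)p_i\le2n+CJ_2. \tag{14}
$$

If $\mathcal I$ contains all indices, the left side equals $J_1$.

*Step 4: a growing union of balls.* Since $\Phi\ge1$, (7) and the layer-cake formula give

$$
K^{-1}J_2\le\int_{|t|\le e^{\lambda_*}}\frac{dt}{\Phi(t)}\le2+\int_0^{\lambda_*}e^{-\lambda}\,|\{\Phi\le e^\lambda\}|\,d\lambda .
$$

For $i\in\mathcal I$, let

$$
B_i(\lambda)=\{x\in\mathbb R^D:\ v_i+4C_1|x-x_i|^2\le\lambda\}.
$$

This is empty for $\lambda<v_i$, and otherwise a ball of some radius $r_i(\lambda)$. Let $\beta(\lambda)$ be the number of connected components of the union of these balls.

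Let $\lambda_{ij}$ be the first level at which $B_i$ and $B_j$ meet. If $v_i\le v_j$, then $|x_i-x_j|\le2r_i(\lambda_{ij})$, so (11) implies

$$
|m_i-m_j|\le e^{C_1+\lambda_{ij}}.
$$

Choose a minimum spanning tree on $\mathcal I$ for the weights $\lambda_{ij}$. Its edges of weight at most $\lambda$ connect the indices within each component at level $\lambda$. Every point of $\{\Phi\le e^\lambda\}$ lies within $e^\lambda$ of some $m_i$ with $v_i\le\lambda$. Therefore

$$
|\{\Phi\le e^\lambda\}|\le2e^\lambda\beta(\lambda)+\sum_{\text{tree edges}:\ \lambda_{ij}\le\lambda}e^{C_1+\lambda_{ij}} .
$$

Each of the $n-1$ edges contributes at most $e^{C_1}$ after integration against $e^{-\lambda}$. Thus

$$
J_2\le Cn+C\int_0^{\lambda_*}\beta(\lambda)\,d\lambda. \tag{15}
$$

*Step 5: counting components.* Let $\Pi_i$ be the set of $x\in\mathbb R^D$ at which $i$ minimizes $v_j+4C_1|x-x_j|^2$ over $j\in\mathcal I$. These sets overlap only in hyperplanes. Let $\alpha_i(\lambda)$ be the fraction of unit vectors $\xi$ with $x_i+r_i(\lambda)\xi\in\Pi_i$, and put $\alpha_i=0$ for $\lambda<v_i$.

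Fix a component at level $\lambda$ and a unit vector $\xi$. A point of the component maximizing $x\cdot\xi$ has the form $x_i+r_i(\lambda)\xi$. It is interior to none of the balls, so it belongs to $\Pi_i$. Distinct components give distinct indices. Averaging over $\xi$ gives

$$
\beta(\lambda)\le\sum_i\alpha_i(\lambda).
$$

In polar coordinates about $x_i$,

$$
|\Pi_i\cap B_i(\lambda_*)|=c\int_0^{\lambda_*}r_i(\lambda)^{D-2}\alpha_i(\lambda)\,d\lambda .
$$

We have $D\ge2$, and $r_i\ge1$ once $\lambda\ge v_i+4C_1$. Consequently,

$$
\int_0^{\lambda_*}\beta\,d\lambda\le4C_1n+C\Big|\bigcup_iB_i(\lambda_*)\Big|\le CR^D,
$$

because all the balls lie in a cube of side $CR$. Together with (13)–(15), this proves the proposition, and hence (2). $\square$

### A.3. Proof of Theorem 3.1

Interpolate linearly between the two models, which stays in $\mathcal C_K$. A dot denotes the derivative along this segment. Set

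$$
\mathcal B(u,v)=\int A\nabla u\cdot\nabla v-v\,(b-\operatorname{div}A)\cdot\nabla u .
$$

For smooth $u$ this equals $-\int vLu$. We have $\mathcal B(u,\rho)=0$ and

$$
|\dot{\mathcal B}(u,v)|\le C\mathcal E\int(|v|+|\nabla v|)|\nabla u|. \tag{16}
$$

*The density.* Given a smooth $\varphi$, solve $-Lu=\varphi-\int\varphi\rho$. Differentiating $\mathcal B(u,\rho)=0$ with $u$ fixed gives $\int\varphi\dot\rho=-\dot{\mathcal B}(u,\rho)$. By (16) and Proposition A.2,

$$
\Big|\int\varphi\dot\rho\Big|\le CR^D\mathcal E\int|\varphi|\rho .
$$

Hence $\|\dot\rho/\rho\|_\infty\le CR^D\mathcal E$.

*The rates.* Since $\mathcal B(\cdot,\rho)=0$, every Lipschitz $u$ and smooth $H$ satisfy

$$
\mathcal B(u,\rho H(u))=\int H'(u)A\nabla u\cdot\nabla u\,\rho. \tag{17}
$$

Green's formula gives $\mathcal B(q,v)=\int v\,d\nu_1-\int v\,d\nu_0$, where $\nu_i$ is a nonnegative measure on $\partial S_i$. Taking $u=q$ in (17), first with $H=1$ and then with $H(t)=t$, we find $\int\rho\,d\nu_0=\int\rho\,d\nu_1=k$. For general $H'=G$, (17) therefore reads

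$$
\int G(q)A\nabla q\cdot\nabla q\,\rho=k\int_0^1G .
$$

Let $H'$ be a smooth unimodal bump of height one supported in $(0,1)$. Then $H(q)$ is smooth, and $\int|LH(q)|\rho=k\int|H''|=2k$. Apply Proposition A.2 and let $H'\uparrow1$ to obtain

$$
\int(\rho+|\nabla\rho|)|\nabla q|\le CR^Dk .
$$

Let $q^*\in[0,1]$ be the analogue of $q$ for the time-reversed process, and put $v=\rho q^*$. Then $L^*v=0$ outside $S_0\cup S_1$, so $\mathcal B(u,v)=0$ whenever $u$ vanishes on both sets. Thus $k=\mathcal B(q,v)=\mathcal B(q^*,v)$. By (17), $q^*$ also has energy $k$, so $\int|\nabla q||\nabla q^*|\rho\le Ck$.

Differentiating $k=\mathcal B(q,v)$ and using $\mathcal B(\dot q,v)=0$, we get

$$
\dot k=\dot{\mathcal B}(q,v)+\int\dot\rho\,d\nu_1 .
$$

By (16) and the preceding bounds, both terms are at most $CR^D\mathcal Ek$ in absolute value. Integrating $\dot\rho/\rho$ and $\dot k/k$ along the segment completes the proof. $\square$

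### A.4. Proofs of Theorem 3.2 and Proposition 4.1

*Proof of Theorem 3.2.* By Theorem 3.1, we may assume that $R$ is large. By Section A.3, it suffices to prove Proposition A.2 along the segment with $R^d\log^{D+1}R$ in place of $R^D$. Since $\mathcal E\le1$, the rescaled time-one maps along the segment are within $C$ of the map $\phi$ of the true drift. We may therefore use this $\phi$ in (12).

Let $c_1>0$ be a small constant, $T=M\log R$ and $r=T/c_1$. Let $\mathcal N$ be the closed $Mr$-neighborhood of the rescaled set $\Omega$. Every $r$-pseudo-orbit has at most $T$ terms outside $\mathcal N$.

Let $\mathcal I$ index the cubes that meet $\mathcal N$. By the covering hypothesis, for $1/2\le\ell\le\sqrt DR$, any $\ell$-separated set of their centers has at most

$$
C(R/\ell)^d\log^DR \tag{18}
$$

elements. In particular, $n\le CR^d\log^DR$.

*The bound on $J_2$.* Order $\mathcal I$ by increasing $v_i$. For every index but the first, let $\ell_i$ be the distance from $x_i$ to the nearest earlier center. Once $\lambda\ge v_i+4C_1\ell_i^2$, the index $i$ is not the first in its component. Hence

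$$
\int_0^{\lambda_*}\beta\,d\lambda\le\lambda_*+4C_1\sum_i\ell_i^2 .
$$

The centers with $\ell_i\ge\ell$ are $\ell$-separated. Summing (18) over dyadic $\ell$, and using $d\ge2$ and (15), gives $J_2\le CR^d\log^{D+1}R$.

*The bound on $J_1$.* Taking the supremum over finite sequences $y_0,\dots,y_m$, define

$$
U(x)=\sup\Big\{\sum_{j=0}^m\mathbf 1_{y_j\notin\mathcal N}-c_1|y_0-x|-c_1\sum_{j<m}|y_{j+1}-\phi(y_j)|\Big\}.
$$

Cut a sequence at every jump larger than $r$. Each piece gains at most $T$, and each cut costs at least $T$. Thus $0\le U\le T$. The function $U$ is $c_1$-Lipschitz, and prepending $x$ to a sequence shows that $U(x)\ge\mathbf 1_{x\notin\mathcal N}+U(\phi(x))$. Therefore

$$
U(x)-U(y)\ge\mathbf 1_{x\notin\mathcal N}-c_1|y-\phi(x)| .
$$

Integrate this against $F(y)p_x(y)\,dy\,\mu(dx)$. The left side becomes $\int U(P_1F-F)\,d\mu$. The function $F$ is a $1$-Lipschitz piecewise linear function of $u$ with at most $2n+2$ corners. By (8), after smoothing the corners, the left side is at most $CTn$. Using (12) on the right side, we obtain

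$$
\int_{\mathcal N^c}P_1F\,d\mu\le CTn+Cc_1(J_1+J_2),
$$

where $C$ does not depend on $c_1$. Add (14), and choose $c_1$ small enough to absorb $J_1$. This gives

$$
J_1\le C(Tn+J_2)\le CR^d\log^{D+1}R,
$$

and (13) finishes the proof. $\square$

*Proof of Proposition 4.1.* Let $\Omega$ be the chain recurrent set, which clearly satisfies the covering condition. Let $\mathcal O$ be a small open neighborhood of it.

Every point outside $\mathcal O$ has a neighborhood that no $\delta$-pseudo-orbit visits twice, for small $\delta$. By compactness, such pseudo-orbits have a bounded number of terms outside $\mathcal O$. They therefore have a bounded number of stretches inside $\mathcal O$.

By hyperbolicity, there are Lipschitz functions $h_s,h_u\ge0$ near $\Omega$, the adapted norms of the stable and unstable coordinates, such that

$$
h_s\circ\phi\le\theta h_s,\qquad h_u\le\theta\,h_u\circ\phi,\qquad\operatorname{dist}(\cdot,\Omega)\le C(h_s+h_u)
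$$

for some $\theta<1$. Along a stretch $y_0,\dots,y_m$ in $\mathcal O$, iteration gives

$$
\operatorname{dist}(y_j,\Omega)\le C(\delta+\theta^j+\theta^{m-j}).
$$

This proves the second condition for small $\delta$. Enlarging $M$ covers the remaining $\delta$. $\square$

### A.5. Proofs of Theorems 3.3 and 3.4

We return to the original variables.

*Proof of Theorem 3.3.* The time-$r$ kernel of $(f,a,\varepsilon)$ is the time-one kernel of $(rf,a,r\varepsilon)$. For $0<r\le t_1$ and $1\le F\le2$, (4) and (5) therefore give

$$
\|\nabla P_rF\|_\infty+\|\nabla_y\tilde p_r(x,\cdot)\|_{L^1}\le C(r\varepsilon)^{-1/2},
$$

where $\tilde p_r$ is the learned transition density. Use Duhamel's formula

$$
\tilde P_tF-P_tF=\int_0^t\tilde P_r(\tilde L-L)P_{t-r}F\,dr,
$$

and integrate the second-order term by parts once. The result is bounded by

$$
C\mathcal E\int_0^t(1+r^{-1/2})(t-r)^{-1/2}dr\le C\mathcal E .
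$$

This proves the first claim.

For the converse, we use moment conditions derived from Dynkin's formula at random sampling times, an idea of Duffie and Glynn [20]. Put

$$
h=(\tilde f-f)/\sqrt\varepsilon,\qquad\alpha=\tilde a-a,\qquad E=\|h\|_\infty+\|\alpha\|_\infty+\varepsilon^D,\qquad\ell=\varepsilon^{(D+1)/s}.
$$

Interpolation between $C^0$ and $C^s$ gives

$$
\|\nabla h\|_\infty+\|\nabla\alpha\|_\infty\le CE^{1-1/s}\varepsilon^{-1/(2s)}\le C\varepsilon^{1/(2s)}E/\ell. \tag{19}
$$

Since $\sqrt\varepsilon\le\ell$, this implies $\mathcal E\le CE$.

Let $\phi_t$ be the flow of $f$. Take a nonzero smooth $\chi_0\ge0$ supported in $(t_0,t_1)$, and a smooth cutoff $\chi\ge0$ supported in the unit ball and equal to one on the ball of radius $1/2$. For $z\in\mathbb T^D$ and $\psi\in C_c^\infty(\mathbb R^D)$, set

$$
W=\chi_0(t)\,\chi\Big(\frac{\phi_t(x)-z}\ell\Big),\qquad Z=\frac{y-\phi_t(x)}{\sqrt\varepsilon},\qquad\Psi=W\psi(Z).
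$$

Differences on the torus are represented by shortest vectors. The flow is uniformly bi-Lipschitz, so $\mathbb E_{\mathsf P}W\ge c\ell^D$.

With the generators acting on $y$, Dynkin's formula gives

$$
\mathbb E_{\mathsf P}(\partial_t+L)\Psi=\mathbb E_{\tilde{\mathsf P}}(\partial_t+\tilde L)\Psi=0 .
$$

Direct calculation gives

$$
(\partial_t+L)\Psi=\psi\,\partial_tW+W\Big[\frac{f(y)-f(\phi_t(x))}{\sqrt\varepsilon}\cdot\nabla\psi+a(y):\nabla^2\psi\Big],
$$

$$
(\tilde L-L)\Psi=W\big[h(y)\cdot\nabla\psi+\alpha(y):\nabla^2\psi\big].
$$

These are bounded by $C_\psi/\ell$ and $C_\psi E$, respectively. Therefore

$$
|\mathbb E_{\mathsf P}(\tilde L-L)\Psi|=|(\mathbb E_{\mathsf P}-\mathbb E_{\tilde{\mathsf P}})(\partial_t+\tilde L)\Psi|\le C_\psi\delta(\ell^{-1}+E).
$$

Let $\langle\cdot\rangle$ denote expectation under $\mathsf P$ weighted by $W$ and normalized. On the support of $\Psi$ we have $|y-z|\le C_\psi\ell$. Using (19) and $\delta\le\varepsilon^\kappa=\ell^{D+1}$, we obtain

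$$
\big|h(z)\cdot\langle\nabla\psi(Z)\rangle+\alpha(z):\langle\nabla^2\psi(Z)\rangle\big|\le C_\psi\big(\varepsilon^{-\kappa}\delta+\varepsilon^{1/(2s)}E\big). \tag{20}
$$

Gronwall's inequality gives $\langle|Z|^2\rangle\le C$. Take $\psi(Z)=\pi(Z)\chi(Z/\Lambda)$, where $\pi$ is $Z_i$ or $Z_iZ_j$ and $\Lambda\ge1$. The first two derivatives of $\psi-\pi$ are bounded by $C(1+|Z|)\mathbf 1_{|Z|\ge\Lambda/2}$, whose mean is at most $C/\Lambda$.

The linear choices in (20) bound $h(z)$, and the quadratic choices then bound $\alpha(z)$. Taking the supremum over $z$ gives

$$
E\le\varepsilon^D+CE/\Lambda+C_\Lambda\big(\varepsilon^{-\kappa}\delta+\varepsilon^{1/(2s)}E\big).
$$

Fix $\Lambda$ large and then take $\varepsilon$ small. We conclude that $E\le C\varepsilon^{-\kappa}\delta$. The bound on $\mathcal D$ follows from Theorem 3.1. $\square$

*Proof of Theorem 3.4.* A ball of $C^m(\mathbb T^D)$ has a uniform $\eta$-net of logarithmic size at most $C\eta^{-D/m}$ [21]. Apply this to $f-f_0$, $a$ and $\nabla a$. The class then contains an $\varepsilon^D$-net for $\mathcal E$ of logarithmic size at most

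$$
C\big(\varepsilon^{-D(D+1/2)/s}+\varepsilon^{-D^2/(s-1)}\big)\le C\varepsilon^{-\kappa}.
$$

We use the minimum distance estimator of Yatracos [22]. Let $\mathcal S$ consist of the sets on which the density of one law in the net exceeds that of another. Choose the model in the net that minimizes $\max_{S\in\mathcal S}|\tilde{\mathsf P}(S)-\mathsf P_N(S)|$, where $\mathsf P_N$ is the empirical law. The triangle inequality and the first part of Theorem 3.3 give

$$
\mathrm{TV}(\tilde{\mathsf P},\mathsf P)\le C\varepsilon^D+2\max_{S\in\mathcal S}|\mathsf P_N(S)-\mathsf P(S)| .
$$

By Hoeffding's inequality and a union bound, the maximum is at most $C\sqrt{\varepsilon^{-\kappa}/N}$ with the stated probability.

Since $\kappa\le1/2$ and $2\le d\le D$, Theorem 3.3 applies with $\delta=C\varepsilon^{(d+3\kappa)/2}$. It gives $\mathcal E\le C\varepsilon^{(d+\kappa)/2}\le1$. Theorem 3.2 then gives $\mathcal D\le C\varepsilon^{\kappa/4}$. $\square$

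### A.6. Proofs of Theorem 4.2 and Corollary 4.3

We work on the torus of side $R$ with $A=I$. Let $x_1,\dots,x_n$, with $n$ large, be points at mutual distance at least one, with $|x_{i+1}-x_i|=1$. Write $[y]=\sqrt{1+|y|^2}$ and define

$$
\rho_i(x)=\sum_{z\in R\mathbb Z^D}e^{-[x+z-x_i]},\qquad\rho=\sum_i\rho_i,\qquad b=\nabla\log\rho .
$$

Here $\rho$ is left unnormalized, and it is invariant for the drift $b$. We have $|b|\le1$. The matrix $\nabla b$ is a covariance of vectors of length at most one, minus an average of Hessians of $[\cdot]$. Hence $b$ is $1$-Lipschitz. The same holds if the $\rho_i$ are given positive weights.

**Lemma A.3.** *There are $\eta,c_0>0$, depending only on $D$, with the following property. Let $\theta$ be smooth, with $|\theta-i/n|\le1/20$ on each ball $B(x_i,2)$. Let $h$ be a Lipschitz vector field with*

$$
\int|h-\nabla\theta|^2e^\theta\rho\le\eta/n .
$$

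*Then the invariant distributions for $b$ and $b+h$ are at total variation distance at least $c_0$.*

*Proof.* Let $\tilde\rho=e^{\psi+\theta}\rho$ be invariant for $b+h$. Its equation is

$$
\operatorname{div}\big(\tilde\rho\,(\nabla\psi+\nabla\theta-h)\big)=0 .
$$

Testing with $e^{-\psi}$ and applying Cauchy–Schwarz gives an energy estimate of the kind used in [8]:

$$
\int|\nabla\psi|^2e^\theta\rho\le\int|h-\nabla\theta|^2e^\theta\rho\le\eta/n .
$$

The balls $B(x_i,2)$ have bounded overlap, and $e^\theta\rho\ge c$ on them. Let $\psi_i$ be the average of $\psi$ on $B(x_i,1/2)$. The Euclidean Poincaré inequality gives

$$
\sum_i|\psi_{i+1}-\psi_i|^2+\sum_i\int_{B(x_i,1/2)}|\psi-\psi_i|^2\le C\eta/n .
$$

Hence $|\psi_i-\psi_1|\le C\sqrt\eta$ for all $i$. For small $\eta$, we therefore have $|\psi-\psi_1|\le1/20$ on at least half of each ball $B(x_i,1/2)$.

On these subsets, $\log(\tilde\rho/\rho)\le\psi_1+0.35$ for $i\le n/4$, and $\log(\tilde\rho/\rho)\ge\psi_1+0.65$ for $i\ge3n/4$. Both unions have $\mu$-mass at least $c$, since $\int\rho\le Cn$. After normalization, the logarithm of the density ratio has absolute value at least $0.15$ throughout one of them. $\square$

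*Proof of Theorem 4.2(a).* We first construct a chain with $n\ge cR^D$ and

$$
|i-j|\le Ce^{|x_i-x_j|/32}. \tag{21}
$$

The discrete Hilbert curve [23] visits every point of $\{0,\dots,2^m-1\}^D$ once, by unit steps, and visits the points of each dyadic subcube consecutively. In each coordinate, stretch the gap between $l-1$ and $l$ to length $\Lambda(1+v(l))$. Here $\Lambda=100D$, and $2^{v(l)}$ is the largest power of two dividing $l$. A dyadic cube with $2^j$ points per side now has side at most $2\Lambda2^j$.

Choose the largest $m$ with $2\Lambda2^m\le R/2$. List all integer points of the stretched path as $x_1,\dots,x_n$, so that $n\ge cR^D$. We call the images of the original grid points *vertices*.

Two vertices at distance $r$ lie in a common dyadic cube with at most $2^{r/\Lambda}$ points per side. The path between them stays in that cube, so their indices differ by at most $C2^{Dr/\Lambda}$.

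Now let $r=|x_i-x_j|$ for arbitrary $i,j$. If both points are within $r$ of an endpoint of their edges, then $|i-j|\le2r+C2^{3Dr/\Lambda}$, which gives (21).

Otherwise, one of them lies more than $r$ from both ends of an edge crossing a gap of length $\Lambda(1+v)>2r$. The other must lie on a parallel edge across the same gap. No gap of this length or more separates them transversally. The two edges therefore join the same two dyadic cubes with $2^v$ points per side. The path passes directly between two such cubes at most once, so the edges coincide and $|i-j|=r$. This proves (21).

Put $\pi_i=\rho_i/\rho$ and $\theta=\log\sum_ie^{i/n}\pi_i$, so that $0\le\theta\le1$. Each $\rho_i$ is comparable to $e^{-\operatorname{dist}(\cdot,x_i)}$. By (21), $|\theta-i/n|\le C/n$ on $B(x_i,2)$. Moreover,

$$
\nabla\theta=e^{-\theta}\sum_{i,j}(e^{i/n}-e^{j/n})\,\pi_i\pi_j\nabla\log\rho_i .
$$

We have $\int\pi_i\pi_j\rho\le\int\sqrt{\rho_i\rho_j}\le Ce^{-|x_i-x_j|/4}$. Jensen's inequality and (21) then give

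$$
\int|\nabla\theta|^4\rho\le Cn^{-4}\sum_{i,j}|i-j|^4e^{-|x_i-x_j|/4}\le Cn^{-3}.
$$

Let $h$ be the pointwise projection of $\nabla\theta$ onto the ball of radius $\Lambda'/n$. Then $|h-\nabla\theta|^2\le(n/\Lambda')^2|\nabla\theta|^4$. Lemma A.3 therefore applies when $\Lambda'$ is a large constant.

The field $\nabla\theta$ is a difference of two fields that are bounded by one and $1$-Lipschitz. Hence $b+h$ is bounded by $3$ and is $3$-Lipschitz. In the original variables, the two drifts differ by at most $\Lambda'/(nR)\le C\varepsilon^{(D+1)/2}$. $\square$

*Proof of Theorem 4.2(b).* For a large constant $\Lambda$, put

$$
w=\Lambda\log R,\qquad m=\lfloor R/(4w)\rfloor,\qquad v=(1,m^{-1},\dots,m^{1-D}).
$$

Let $\xi=v/|v|$, $n=\lfloor Rm^{D-1}/2\rfloor$ and $x_i=i\xi$.

Suppose $|t|\le m^{D-1}/2$, $z\in\mathbb Z^D$ and $|tv-z|<1/(4m)$. The last coordinate forces $z_D=0$ and $|t|<m^{D-2}/4$. Repeating this with the earlier coordinates gives $z=0$. Thus the translates of the segment $[0,n]\xi$ by $R\mathbb Z^D$ are at distance at least $w$ from one another.

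Define $\theta$ by

$$
e^{\theta(x)}\rho(x)=\sum_i\sum_{z\in R\mathbb Z^D}\exp\big((x+z)\cdot\xi/n-[x+z-x_i]\big).
$$

With $r=|x+z-x_i|$, each term of this sum and of $\rho$ lies between $ce^{-2r}$ and $Ce^{-r/2}$. Each also has logarithmic gradient at most $2$.

Within distance $w/10$ of the segment, the terms with $z\ne0$ contribute a fraction at most $Ce^{-w/5}$ of either sum. There,

$$
|\theta-x\cdot\xi/n|+|\nabla\theta-\xi/n|\le Ce^{-w/5}.
$$

On the rest of the torus, $e^\theta\rho\le Ce^{-w/30}$ and $|\nabla\theta|\le C$.

For the constant field $h=\xi/n$, the integral in Lemma A.3 is therefore at most $CR^De^{-w/30}$. This is below $\eta/n$ when $\Lambda$ is large. In the original variables, the perturbation has length

$$
1/(nR)\le C\varepsilon^{(D+1)/2}\log^{D-1}(1/\varepsilon).\qquad\square
$$

*Proof of Corollary 4.3.* Take the two models of Theorem 4.2(b) and set $f_0=f$. Both belong to $\mathcal C_{3,s}(f_0)$. By Girsanov's theorem and the chain rule, the relative entropy between the laws of all observed paths is at most

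$$
\frac{Nt_1|\tilde f-f|^2}{4\varepsilon}\le CNt_1\varepsilon^D\log^{2D-2}(1/\varepsilon),
$$

for any adaptive choice of initial points. For small $c$, Pinsker's inequality bounds the total variation distance between these laws by $1/4$.

The events $\mathrm{TV}(\hat\mu,\mu)<c_0/2$ and $\mathrm{TV}(\hat\mu,\tilde\mu)<c_0/2$ are disjoint. Their probabilities under the respective models therefore sum to at most $5/4$, so they cannot both be at least $2/3$. $\square$

## References

1. A. Zhu and Q. Li. DynGMA: a robust approach for learning stochastic differential equations from data. arXiv:2402.14475, 2024.
2. F. Dietrich, A. Makeev, G. Kevrekidis, N. Evangelou, T. Bertalan, S. Reich, and I. G. Kevrekidis. Learning effective stochastic differential equations from microscopic simulations. *Chaos*, 33(2), 2023.
3. B. Lin, Q. Li, and W. Ren. Computing high-dimensional invariant distributions from noisy data. *J. Comput. Phys.*, 474:111783, 2023.
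4. H. Zhang, J. Harlim, and X. Li. Error bounds of the invariant statistics in machine learning of ergodic Itô diffusions. arXiv:2105.10102, 2021.
5. Y. Gu, J. Harlim, S. Liang, and H. Yang. Stationary density estimation of Itô diffusions using deep learning. *SIAM J. Numer. Anal.*, 61(1):45–82, 2023.
6. J. H. Huggins and J. Zou. Quantifying the accuracy of approximate diffusions and Markov chains. arXiv:1605.06420, 2016.
7. M. Fathi and D. Mikulincer. Stability estimates for invariant measures of diffusion processes, with applications to stability of moment measures and Stein kernels. arXiv:2010.14178, 2020.
8. V. I. Bogachev, A. I. Kirillov, and S. V. Shaposhnikov. The Kantorovich and variation distances between invariant measures of diffusions and nonlinear stationary Fokker–Planck–Kolmogorov equations. *Math. Notes*, 96, 2014.
9. M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, third edition, 2012.
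10. C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 65, 1993.
11. E. Thiede, B. Van Koten, and J. Weare. Sharp entrywise perturbation bounds for Markov chains. *SIAM J. Matrix Anal. Appl.*, 36, 2015.
12. A. R. Dinner, E. H. Thiede, B. Van Koten, and J. Weare. Stratification as a general variance reduction method for Markov chain Monte Carlo. *SIAM/ASA J. Uncertain. Quantif.*, 8, 2020.
13. J. Lu and J. Nolen. Reactive trajectories and the transition path process. *Probab. Theory Related Fields*, 161, 2015.
14. H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.*, 1, 1935.
15. F.-Y. Wang. *Analysis for Diffusion Processes on Riemannian Manifolds*. World Scientific, 2014.
16. D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
17. L. Boccardo and T. Gallouët. Non-linear elliptic and parabolic equations involving measure data. *J. Funct. Anal.*, 87, 1989.
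18. L. Polterovich and M. Sodin. Nodal inequalities on surfaces. *Math. Proc. Cambridge Philos. Soc.*, 143, 2007.
19. D. Cohen-Steiner, H. Edelsbrunner, J. Harer, and Y. Mileyko. Lipschitz functions have $L_p$-stable persistence. *Found. Comput. Math.*, 10, 2010.
20. D. Duffie and P. Glynn. Estimation of continuous-time Markov processes sampled at random time intervals. *Econometrica*, 72, 2004.
21. A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14, 1959.
22. Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13, 1985.
23. A. R. Butz. Convergence with Hilbert's space filling curve. *J. Comput. System Sci.*, 3, 1969.
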